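\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal N}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\ov}{\operatorname{ov}}

\title{Stabilization of input-constrained monotone systems without detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximal monotone control systems with colocated output and a closed convex input constraint, under saturated damping feedback with an added open-loop dither. For finite-dimensional and Lipschitz semilinear parabolic systems, a plant-dependent dither drives all states to the equilibrium with arbitrarily small overshoot if and only if the plant is locally asymptotically controllable. No detectability or observability is required. On any separable Hilbert space, approximate controllability to the equilibrium is equivalent to practical stabilizability on compact sets, provided that the undithered loop is ultimately bounded. Finally, one fixed dither serves all odd, approximately controllable plants with asymptotically compact undithered loop, giving convergence outside a set of times of density zero.
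\end{abstract}

\maketitle

\section{Introduction}
\noindent Diffusion, dry friction and many port-Hamiltonian models lead to control systems of the form
\[
\dot x(t)\in -M(x(t))+Bu(t),\qquad y(t)=B^*x(t),\qquad u(t)\in F,
\]
where $M$ is maximal monotone on a Hilbert space, $B$ is bounded and $F$ is closed and convex \cite{CS,PGS}. The simplest candidate for stabilizing an equilibrium $(x^\star,u^\star)$ with output $y^\star$ is the saturated damping injection $u=P_F(u^\star-(y-y^\star))$, where $P_F$ is the projection onto $F$. For linear plants such laws have a long history \cite{Sle,LS}, and recent results deduce stability from that of the unsaturated loop \cite{HP,Marx}. For nonlinear $M$, Preuster, Gernandt and Schaller \cite{PGS} prove convergence if $u^\star\in\operatorname{int}F$ and the closed loop has a detectability-type property. Their controller needs some such property: a mass held by dry friction away from its target produces no output and is never moved, although a controller that knows the state could move it.

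This gap between state and output feedback is a general feature of nonlinear control. In finite dimensions, asymptotic controllability implies stabilizability by state feedback \cite{CLSS}, whereas the general results on output feedback also assume observability \cite{Cor,ST}. The obstacle is that states which cannot be told apart must be steered by the same input \cite{Son,BGSS}. For linear monotone plants, duality removes the obstacle: approximate controllability makes $u=-y$ weakly stabilizing \cite{Ben}. For nonlinear weakly contractive systems, local stabilizability is known to imply global stabilizability, but by dynamic state feedback \cite{ABGSS}.

The aim of this work is to close the gap for nonlinear monotone systems, in finite dimensions completely. We add a signal $d$, called a \emph{dither} \cite{ZS}, that is fixed in advance and does not depend on the state:
\begin{equation}\label{eq:law}
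u(t)=P_F\bigl(u^\star-(y(t)-y^\star)+d(t)\bigr).
\end{equation}
The operator $M$ may be set-valued, $F$ may have empty interior, and part of the state may be invisible under every input. Our contributions are the following.
\begin{itemize}
\item \emph{Asymptotic stabilization} (Theorem~\ref{thm:main}). Suppose that the undithered loop is attracted by a finite-dimensional subspace, as is trivially the case in finite dimensions. Then local asymptotic controllability is necessary and sufficient for the existence of dithers under which all trajectories converge to $x^\star$ with arbitrarily small overshoot.
\item \emph{Practical stabilization} (Theorem~\ref{thm:practical}). Suppose instead that the undithered loop is ultimately bounded. If each state can be brought arbitrarily close to $x^\star$ by controls of its own, then a dither of finite duration brings any given compact set of states into any given ball around $x^\star$, where it remains.
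\item \emph{A universal dither} (Theorem~\ref{thm:universal}). One signal, depending only on the input space, works for all odd, approximately controllable plants whose undithered loop is asymptotically compact. It gives convergence outside a set of times of density zero. Neither oddness nor the exceptional set can be removed.
\end{itemize}
Thus, if any controller, for example a predictive one \cite{GP}, stabilizes a finite-dimensional monotone plant, then \eqref{eq:law} achieves global convergence without an observer or online optimization. These are existence results, and we claim no rates. The point $x^\star$ need not be a rest point of the dithered loop, which is unavoidable in general (Subsection~\ref{subsec:fd}).

Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:stab} contains the three theorems. Section~\ref{sec:ex} gives applications and counterexamples.

\section{Notations and preliminaries}\label{sec:prelim}
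\noindent Throughout, $X$ and $U$ are real separable Hilbert spaces, $B\in L(U,X)$, and $M:X\rightrightarrows X$ is maximal monotone. The closure $D$ of the domain of $M$ is convex. For $a\in D$ and $u\in L^2_{\rm loc}([0,\infty);U)$, the system
\begin{equation}\label{eq:sys}
\dot x(t)\in -M(x(t))+Bu(t),\qquad x(0)=a,\qquad y(t)=B^*x(t)
\end{equation}
has a unique mild solution $x\in C([0,\infty);D)$. By \cite[Ch.~III]{Bre}, any two solutions satisfy
\begin{align}
\|x(t)-x'(t)\|&\le\|a-a'\|+\int_0^t\|B(u-u')\|\,\mathrm ds,\label{eq:L1}\\
\|x(t)-x'(t)\|^2&\le\|a-a'\|^2+2\int_0^t\langle u-u',y-y'\rangle\,\mathrm ds.\label{eq:passive}
\end{align}
The projection onto a nonempty closed convex set $F\subset U$ is firmly nonexpansive \cite{BC}, that is,
\begin{equation}\label{eq:firm}
\langle P_Fv-P_Fv',v-v'\rangle\ge\|P_Fv-P_Fv'\|^2 .
\end{equation}

Let $\calN$ be the set of nonexpansive maps $D\to D$ with the topology of pointwise convergence. This topology is metrizable, and composition, written $hg$, is jointly continuous. By a diagonal argument, a sequence $(g_n)$ in $\calN$ has a convergent subsequence if $\{g_n(a):n\in\N\}$ is relatively compact for each $a\in D$.

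We use three more classical facts. The fixed point set of a map in $\calN$ is closed and convex \cite{BC}; in particular, so is the range of an idempotent $e=ee\in\calN$. An isometry from a convex subset of $X$ into $X$ is affine. Every nonempty compact Hausdorff semigroup with continuous multiplication contains an idempotent \cite{Num}.

\section{Constrained stabilization by dithered output feedback}\label{sec:stab}
\noindent A \emph{plant} consists of the system \eqref{eq:sys}, a closed convex set $F\subset U$, and a pair $(x^\star,u^\star)$ with $u^\star\in F$ and $Bu^\star\in M(x^\star)$. Replacing $M$ by $M(x^\star+\cdot)-Bu^\star$ and $F$ by $F-u^\star$, we assume in this section that
\[
x^\star=0,\qquad u^\star=0 .
\]
We write $D_r=\{a\in D:\|a\|\le r\}$. A control $u\in L^2_{\rm loc}$ is \emph{admissible} if $u(t)\in F$ almost everywhere.

\begin{defn}\label{def:contr}
The plant is \emph{approximately controllable} (to the equilibrium) if for all $a\in D$ and $\eps>0$ some admissible control steers $a$ into $D_\eps$ in finite time. It is \emph{locally asymptotically controllable} if for every $\eps>0$ there is $r>0$ such that each $a\in D_r$ has an admissible control with $\|x(t)\|\le\eps$ for all $t\ge0$ and $x(t)\to0$.
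\end{defn}

In both notions the control may depend on the initial state in an arbitrary way.

\medskip
\textbf{Problem formulation.} Given one of these properties, find a single dither $d\in L^2_{\rm loc}([0,\infty);U)$ that steers the solutions of
\begin{equation}\label{eq:cl}
\dot x(t)\in -M(x(t))+BP_F\bigl(d(t)-B^*x(t)\bigr),\qquad x(0)=a,
\end{equation}
towards the origin without knowledge of $a$.
\medskip

Since $P_F$ is Lipschitz, \eqref{eq:L1} and Picard iteration give a unique mild solution $x(\cdot\,;a,d)$ of \eqref{eq:cl}. We call a finite piece $d\in L^2(0,T;U)$ of a dither a \emph{pulse} of duration $T$. We denote its $L^2$-norm by $\|d\|_2$ and set $\Phi_d(a)=x(T;a,d)$. Concatenating pulses composes the maps $\Phi_d$. A zero pulse is a \emph{pause}, and $S(t)a=x(t;a,0)$ is the semigroup of the undithered loop from \cite{PGS}. Note that $S(t)0=0$.

The following estimate underlies all three theorems. For linear plants, an inequality of this type is \cite[Thm.~1.1]{HP}.

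\begin{lem}\label{lem:joint}
For all $a,a'\in D$, all dithers $d,d'$ and all $t\ge0$,
\begin{equation}\label{eq:joint}
\|x(t;a,d)-x(t;a',d')\|^2\le\|a-a'\|^2+\tfrac12\int_0^t\|d-d'\|^2\,\mathrm ds .
\end{equation}
Moreover, a solution of \eqref{eq:sys} with admissible control $u$ solves \eqref{eq:cl} with $d=u+y$.
\end{lem}
\begin{proof}
For $u=P_F(d-y)$ and $u'=P_F(d'-y')$, inequality \eqref{eq:firm} gives
\begin{equation}\label{eq:supply}
\langle u-u',y-y'\rangle\le\langle u-u',d-d'\rangle-\|u-u'\|^2\le\tfrac14\|d-d'\|^2 .
\end{equation}
Insert this into \eqref{eq:passive}. The second claim follows from $P_Fu=u$.
\end{proof}

In particular, $\Phi_d\in\calN$, and $\|S(t)a\|$ is nonincreasing in $t$. Also, any pulse may be replaced by one in $C_c^\infty((0,T);U)$ at the price of an arbitrarily small error, uniformly in time and in the initial state. We call such pulses \emph{smooth}.

In infinite dimensions, each theorem needs one of the following conditions on the undithered loop.
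\begin{itemize}
\item[(H1)] \emph{Ultimate boundedness:} $\sup_{a\in D}\lim_{t\to\infty}\|S(t)a\|<\infty$.
\item[(H2)] \emph{Asymptotic compactness:} for all $r,\eps>0$ there is $t\ge0$ such that $S(t)D_r$ is a finite union of sets of diameter at most $\eps$.
\item[(H3)] There is a finite-dimensional subspace $V\subset X$ with $\operatorname{dist}(S(t)a,V)\to0$ for all $a\in D$.
\end{itemize}
If $\dim X<\infty$, then (H2) and (H3) are trivial, and (H1) follows from approximate controllability by Proposition~\ref{prop:uniform} below.

\subsection{Practical stabilization}
\noindent We first show that the undithered loop inherits some decay from any uniform steering property of the plant.

\begin{lem}\label{lem:compare}
Let $0\le\rho<r$ and $E\ge0$. Suppose that each $a\in D$ with $\|a\|=r$ has a pulse $d$ with $\|d\|_2^2\le E$ and $\|\Phi_d(a)\|\le\rho$. Then every $z\in D$ with $\|z\|\ge r$ satisfies
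\begin{equation}\label{eq:compare}
\|S(T)z\|\le\rho+\sqrt{(\|z\|-r)^2+E/2},
\end{equation}
where $T$ is the duration of the pulse for $a=rz/\|z\|$. Moreover, {\rm(H1)} holds.
\end{lem}
\begin{proof}
The point $a$ lies in $D$ by convexity, and \eqref{eq:joint} gives $\|S(T)z-\Phi_d(a)\|^2\le(\|z\|-r)^2+E/2$. This proves \eqref{eq:compare}. Let $\ell=\lim_{t\to\infty}\|S(t)z\|$. If $\ell\ge r$, we apply \eqref{eq:compare} to $S(t)z$ and let $t\to\infty$ to get
\begin{equation}\label{eq:ell}
\ell\le\rho+\sqrt{(\ell-r)^2+E/2}.
\end{equation}
The right-hand side equals $\ell-(r-\rho)+o(1)$ as $\ell\to\infty$, so $\ell$ is bounded independently of $z$.
\end{proof}

\begin{cor}\label{cor:cost}
Assign to an admissible control the cost $\int(\|x\|^2+\|u\|^2)\,\mathrm dt$.
\begin{itemize}
\item[(i)] If, for some $\rho<r$, all states in $D_r$ can be steered into $D_\rho$ at uniformly bounded cost, then {\rm(H1)} holds.
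\item[(ii)] If the optimal cost $J(a)$ on $[0,\infty)$ is $o(\|a\|)$ as $a\to0$, then $S(t)z\to0$ for all $z\in D$.
\end{itemize}
\end{cor}
\begin{proof}
For $d=u+y$, the quantity $\|d\|_2^2$ is at most $1+\|B\|^2$ times the cost. This gives (i). A finite cost on $[0,\infty)$ forces $\liminf\|x(t)\|=0$. In (ii), Lemma~\ref{lem:compare} therefore applies for small $r$ and every $\rho\in(0,r)$, with $E=o(r)$ independent of $\rho$. If $\ell>0$, then \eqref{eq:ell} with $\rho\to0$ yields $2\ell-r\le E/(2r)$, which fails as $r\to0$.
\end{proof}

Hence no dither is needed under the cost controllability condition $J(a)\le c\|a\|^2$ of predictive control \cite{GP}. We now turn to plants that are merely approximately controllable. Merging finitely many states pair by pair is a standard device for synchronizing automata \cite{Cer}. The point of the next proof is that convexity forces every pair to be mergeable.

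\begin{thm}\label{thm:practical}
Assume {\rm(H1)}. Then the following are equivalent:
\begin{itemize}
\item[(i)] The plant is approximately controllable.
\item[(ii)] For every compact $K\subset D$ and $\eps>0$ there are $T>0$ and a smooth dither $d$, vanishing on $[T,\infty)$, such that $\|x(t;a,d)\|\le\eps$ for all $a\in K$ and $t\ge T$.
\end{itemize}
\end{thm}
\begin{proof}
The controls generated by \eqref{eq:law} are admissible, so (ii) implies (i). Assume (i), let $\mathcal S$ be the semigroup of all maps $\Phi_d$, and define
\[
\delta(a,b)=\inf_{g\in\mathcal S}\|g(a)-g(b)\|,\qquad R=\sup_{a,b\in D}\delta(a,b).
\]
By (H1), $R<\infty$. Clearly $\delta(g(a),g(b))\ge\delta(a,b)$ for $g\in\mathcal S$. Since distances never increase, treating one pair after another shows:
\begin{equation}\label{eq:merge}
\text{for finite }A\subset D\text{ and }\eta>0\text{ there is }h\in\mathcal S\text{ with }\operatorname{diam}h(A)\le R+\eta .
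\end{equation}

Suppose that $R>0$, and let $0<\eta<R/3$. Choose $a,b\in D$ with $\delta(a,b)\ge R-\eta$. Replacing them by their images under a map from \eqref{eq:merge}, we may also assume $\|a-b\|\le R+\eta$. Put $m=(a+b)/2\in D$. By (i) there are $g_1,g_2\in\mathcal S$ with
\[
\|g_1(m)\|\le\eta,\qquad\|g_2(a)\|\le\eta .
\]
Take $h$ from \eqref{eq:merge} for $A=\{g_1(a),g_1(b),g_2(b)\}$, and set
\[
a'=hg_1(a),\quad b'=hg_1(b),\quad m'=hg_1(m),\quad c=hg_2(b),\quad q=\tfrac12(a'+b').
\]
Both $\|a'-b'\|$ and $\|c-hg_2(a)\|$ are at least $\delta(a,b)\ge R-\eta$. As $\|hg_2(a)-m'\|\le2\eta$, we obtain $\|c-m'\|\ge R-3\eta$.

On the other hand, $m'$ lies within $(R+\eta)/2$ of both $a'$ and $b'$, and $c$ lies within $R+\eta$ of both. The identity
\[
\|z-q\|^2=\tfrac12\|z-a'\|^2+\tfrac12\|z-b'\|^2-\tfrac14\|a'-b'\|^2,
\]
applied to $z=m'$ and $z=c$, therefore gives
\[
R-3\eta\le\|m'-q\|+\|c-q\|\le\sqrt{R\eta}+\sqrt{(R+\eta)^2-\tfrac14(R-\eta)^2}.
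\]
Letting $\eta\to0$ yields $R\le\frac{\sqrt3}2R$, a contradiction. Hence $R=0$.

Now take a finite $\eps/4$-net $A\subset K$. Shrink it to diameter at most $\eps/4$ by \eqref{eq:merge}, and then steer one of the image points into $D_{\eps/4}$ by (i). The resulting pulse maps $K$ into $D_{3\eps/4}$, and a smooth approximation maps $K$ into $D_\eps$. Extend it by zero and use $S(t)D_\eps\subset D_\eps$.
\end{proof}

Under asymptotic compactness, (H1) is automatic and bounded sets can replace compact ones.

\begin{prop}\label{prop:uniform}
Let the plant be approximately controllable and assume {\rm(H2)}. Then there are $R_0,T_0>0$ with
\begin{equation}\label{eq:absorb}
\|S(t)z\|\le\max\{R_0,\|z\|-\lfloor t/T_0\rfloor\},\qquad z\in D,\ t\ge0 .
\end{equation}
In particular, {\rm(H1)} holds. Moreover, for all $r,\eps>0$ there is a pulse $d$ with $\Phi_d(D_r)\subset D_\eps$.
\end{prop}
\begin{proof}
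Split a suitable $S(t)D_4$ into finitely many sets of diameter at most $1/2$, and for each set choose a pulse that steers one of its points into $D_{1/2}$. Preceded by a pause of length $t$, these finitely many pulses satisfy the hypothesis of Lemma~\ref{lem:compare} with $r=4$ and $\rho=1$. Let $T_0$ be their largest duration. By \eqref{eq:compare}, there is $R_0$ such that $\|S(T_0)z\|\le\|z\|-1$ whenever $\|z\|\ge R_0$. Iteration gives \eqref{eq:absorb}. For the last claim, apply Theorem~\ref{thm:practical} with accuracy $\eps/2$ to a finite $\eps/2$-net of a suitable $S(t)D_r$.
\end{proof}

\subsection{Main result: Asymptotic stabilization}
\noindent Repeating the pulses of Theorem~\ref{thm:practical} need not give convergence, since each of them may cause a large excursion. We measure this by the \emph{overshoot}
\[
\ov(d)=\max_{0\le t\le T}\|x(t;0,d)\|
\]
of a pulse. By \eqref{eq:joint}, $\|x(t;a,d)\|$ and $\|x(t;0,d)\|$ differ by at most $\|a\|$. Pulses of small overshoot are not closed under concatenation, so the preceding proof does not apply to them.

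Instead, we isolate a convex set of states that such pulses cannot contract. This step adapts Bruck's construction of nonexpansive retractions from minimal maps \cite{Bru}; see also \cite{DS} for isometric motion on limit sets. We then use the quadratic form of \eqref{eq:joint} to show that the states in this set cannot be steered either.

\begin{thm}\label{thm:main}
Assume that $\dim X<\infty$ or, more generally, that {\rm(H3)} holds. Then the following are equivalent:
\begin{itemize}
\item[(i)] The plant is locally asymptotically controllable.
\item[(ii)] For every $\eps>0$ there is a smooth dither $d$ such that, for all $a\in D$,
\[
\sup_{t\ge0}\|x(t;a,d)\|\le\|a\|+\eps\qquad\text{and}\qquad\lim_{t\to\infty}x(t;a,d)=0 .
\]
\end{itemize}
\end{thm}
\begin{proof}
Clearly (ii) implies (i). Assume (i), and fix a dense sequence $(a_i)_{i\ge0}$ in $D$ with $a_0=0$.

\smallskip
\emph{Step 1: A convex set that cannot be contracted.}
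For $\eps\ge0$, let $\calG_\eps$ consist of all limits in $\calN$ of sequences $(\Phi_{d_n})$ with $\limsup\ov(d_n)\le\eps$. This set is closed, and $\|g(0)\|\le\eps$ for $g\in\calG_\eps$. Concatenation shows that
\begin{equation}\label{eq:compose}
g\in\calG_\eps,\ h\in\calG_{\eps'}\quad\Longrightarrow\quad hg\in\calG_{\max\{\eps,\,\eps'+\|g(0)\|\}}\subset\calG_{\eps+\eps'} .
\end{equation}
Consequently,
\[
\calL_\eps=\{g\in\calG_\eps:\ g(0)=0,\ g(D)\subset V\}
\]
is a semigroup. It is compact, because it is closed and $g(a)$ lies in the ball of radius $\|a\|$ in $V$. By (H3), a subsequence of $(S(n))_{n\in\N}$ converges to some $\pi\in\calL_0$. Hence $\calL_\eps$ is nonempty.

The function
\[
\Lambda(g)=\sum_{i,j\ge0}2^{-i-j}\,\frac{\|g(a_i)-g(a_j)\|}{1+\|a_i-a_j\|}
\]
is continuous on $\calN$, and $\Lambda(hg)\le\Lambda(g)$ holds term by term. Its minimizers on $\calL_\eps$ thus form a nonempty compact semigroup, which contains an idempotent $e_\eps$. The set $C_\eps=e_\eps(D)\subset V$ is convex and contains $0$. For $h\in\calL_\eps$, minimality gives $\Lambda(he_\eps)=\Lambda(e_\eps)$. All terms must then agree, and by density
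\begin{equation}\label{eq:rigid}
\text{every }h\in\calL_\eps\text{ is isometric on }C_\eps .
\end{equation}
In particular, for $\eps'\le\eps$ the map $e_{\eps'}$ embeds $C_\eps$ isometrically into $C_{\eps'}$, so that $\dim C_\eps\le\dim C_{\eps'}\le\dim V$. Hence there are $\eps_0>0$ and an integer $k$ with
\[
\dim C_\eps=k\qquad\text{for all }\eps\in(0,\eps_0].
\]
Put $C=C_{\eps_0}$. By (i), we can choose $\sigma\in(0,\eps_0/8]$ such that every state in $D_{2\sigma}$ can be steered asymptotically to $0$ within $D_{\eps_0/2}$.

\smallskip
\emph{Step 2: Every $g\in\calG_{2\sigma}$ is isometric on $C$.}
Steer $g(0)$ to $0$ within $D_{\eps_0/2}$, and let $d_n$ be the restriction of the corresponding dither $u+y$ to $[0,n]$. Then $\Phi_{d_n}g(0)\to0$ and $\ov(d_n)\le\eps_0/2+2\sigma$. By \eqref{eq:compose},
\[
\pi\Phi_{d_n}g\in\calG_{\eps_0/2+4\sigma}\subset\calG_{\eps_0}.
\]
These maps take values in $V$, and their values at $0$ tend to $0$. A subsequence therefore converges to some $h\in\calL_{\eps_0}$. For $a,b\in C$, property \eqref{eq:rigid} gives
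\[
\|a-b\|=\|h(a)-h(b)\|\le\|g(a)-g(b)\|\le\|a-b\| .
\]

\smallskip
\emph{Step 3: $k=0$.}
Suppose that $k\ge1$. The relative interior of $C$ then contains nonzero points arbitrarily close to $0$. By (i), one such point $m$ can be steered asymptotically to $0$ within $D_{\sigma/3}$. The corresponding pulses have overshoot at most $2\sigma/3$. After smoothing, we obtain $d\in C_c^\infty((0,T);U)$ with
\begin{equation}\label{eq:closer}
\ov(d)\le\sigma,\qquad\|\Phi_d(m)\|<\|m\| .
\end{equation}
Extend $d$ by zero. For $\lambda\in[0,T]$, define the delayed pulse $d_\lambda(t)=d(t-\lambda)$ on $[0,T]$. The origin stays at rest during the delay, so $\ov(d_\lambda)\le\sigma$ and
\[
G_\lambda:=e_\sigma\Phi_{d_\lambda}\in\calG_{2\sigma}.
\]
By Step 2, $G_\lambda$ maps $C$ isometrically, hence affinely, into $V'=\operatorname{span}C_\sigma$. Choose $\rho>0$ such that $C$ contains the closed $k$-dimensional ball of radius $\rho$ around $m$. Since $\dim V'=k$, the image of this ball is the whole closed ball of radius $\rho$ around $G_\lambda(m)$ in $V'$.

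Let $\lambda,\mu\in[0,T]$ and $v=G_\mu(m)-G_\lambda(m)\in V'$. If $v\ne0$, there is thus $c\in C$ with $\|c-m\|=\rho$ and $G_\lambda(c)=G_\lambda(m)-\rho v/\|v\|$. As $e_\sigma$ is nonexpansive, \eqref{eq:joint} yields
\[
(\|v\|+\rho)^2=\|G_\mu(m)-G_\lambda(c)\|^2\le\rho^2+\tfrac12\|d_\mu-d_\lambda\|_2^2\le\rho^2+\tfrac12\|\dot d\|_2^2\,|\mu-\lambda|^2 .
\]
In all cases, therefore,
\[
\|G_\mu(m)-G_\lambda(m)\|\le\frac{\|\dot d\|_2^2}{4\rho}\,|\mu-\lambda|^2 .
\]
So $\lambda\mapsto G_\lambda(m)$ has derivative zero and is constant. But $\|G_0(m)\|<\|m\|$ by \eqref{eq:closer}, whereas $G_T=e_\sigma S(T)$ fixes $0$ and is isometric on $C$, so that $\|G_T(m)\|=\|m\|$. This contradiction proves $k=0$.

\smallskip
\emph{Step 4: Construction of the dither.}
By Step 3, $e_\eps$ is the zero map for $0<\eps\le\eps_0$. By the definition of $\calG_\eps$, every finite subset of $D$ can thus be mapped arbitrarily close to $0$ by a pulse of arbitrarily small overshoot. This pulse may be taken smooth.

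Given $\eps>0$, choose smooth pulses $w_0,w_1,\dots$ recursively such that
\[
\ov(w_n)\le2^{-n-1}\eps,\qquad\|\Phi_{w_n}\cdots\Phi_{w_0}(a_i)\|\le2^{-n-2}\eps\quad\text{for }i\le n .
\]
Appending pauses, we may assume that each has duration at least one. Let $d$ be their concatenation. During the pulse $w_n$ we have $\|x(t;a_i,d)\|\le2^{-n}\eps$ if $i<n$ or $i=0$. Hence $\|x(t;0,d)\|\le\eps$ for all $t$, and $x(t;a_i,d)\to0$ for all $i$. Both claims in (ii) now follow from \eqref{eq:joint} and the density of $(a_i)$.
\end{proof}

\begin{rem}
If the controls in the definition of local asymptotic controllability can be chosen with $\|u(t)\|\le\eps$, then one can also achieve $d(t)\to0$, and hence $u(t)\to0$. Indeed, the proof is unchanged if $\ov(d)$ is replaced by $\max\{\ov(d),\|d\|_\infty/(1+\|B\|)\}$, because delays, cut-offs and mollification do not increase $\|d\|_\infty$.
\end{rem}

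\subsection{A universal dither}
\noindent The dithers above depend on the plant. We call a plant \emph{odd} if $M(-x)=-M(x)$ and $F=-F$. In that case $x(t;-a,-d)=-x(t;a,d)$, and the dependence can be removed. The construction imitates demagnetization by an alternating field of slowly varying amplitude. It combines anti-periodic forcing, a familiar tool for odd monotone operators \cite{Har}, with a dense enumeration as in universal adaptive control \cite{Mar}.

\begin{thm}\label{thm:universal}
There is a smooth dither $d_*$, depending only on $U$, such that the following holds for every approximately controllable plant with input space $U$ that satisfies {\rm(H2)}.
\begin{itemize}
\item[(i)] $\|x(t;a,d_*)-x(t;b,d_*)\|\to0$ as $t\to\infty$ for all $a,b\in D$.
\item[(ii)] If the plant is odd, then for all $a\in D$ and $\eps>0$,
\[
\lim_{T\to\infty}\tfrac1T\operatorname{meas}\{t\in[0,T]:\|x(t;a,d_*)\|>\eps\}=0 .
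\]
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: Construction.}
Let $(w_i)_{i\ge1}$ be a sequence of smooth pulses that contains a dense subset of $L^2(0,T;U)$ for each $T\in\N$. For $n\ge1$, put $E_n=\sum_{i\le n}\|w_i\|_2^2$, choose a positive even integer $N_n\ge16^nE_n$, and set
\[
\beta_n=\sqrt{2N_nE_n},\qquad\theta_n=n(\beta_n+2).
\]
Let $W_n$ be the concatenation of $w_1,\dots,w_n$, each preceded by a pause of length $\theta_n$. Denote its duration by $\tau_n$ and extend it by zero. For $1\le j\le n$, put $\tau_{n,j}=2^j\tau_n$ and
\[
d_{n,j}(t)=\sum_{k=0}^{2N_n}(-1)^k\Bigl(1-\frac{|k-N_n|}{N_n}\Bigr)W_n(t-k\tau_{n,j}).
\]
This function is supported in $[\tau_{n,j},2N_n\tau_{n,j}]$. The summands have disjoint supports, so in $L^2(0,\infty;U)$
\begin{equation}\label{eq:ramp}
\|d_{n,j}\|_2\le\beta_n,\qquad\tfrac12\|d_{n,j}(\cdot+\tau_{n,j})+d_{n,j}\|_2^2=E_n/N_n\le16^{-n}.
\end{equation}
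Let $L_n=2^{n+1}N_n\tau_n+2\theta_n$. The \emph{slot} $(n,j)$ is the restriction of $d_{n,j}$ to $[0,nL_n]$. \emph{Round} $n$ is the concatenation of the slots $(n,1),\dots,(n,n)$. To obtain $d_*$, we repeat round $n$, for $n=1,2,\dots$ in turn, until the time spent on it exceeds $n$ times the duration of round $n+1$.

\smallskip
\emph{Step 2: Proof of} (i).
Fix a plant, with $R_0,T_0$ from Proposition~\ref{prop:uniform}, and a trajectory $x$ driven by $d_*$. For $n\ge T_0$, \eqref{eq:absorb} gives
\begin{equation}\label{eq:pause}
\|S(\theta_n)z\|\le\max\{R_0,\|z\|-\beta_n-1\}.
\end{equation}
Within a slot, the norm of the state exceeds its initial value by at most $\beta_n$, and the slot ends with a pause longer than $\theta_n$. A slot that starts at norm $s$ thus ends at norm at most $\max\{R_0,s-1\}$. Hence $x$ lies in $D_{R_0}$ at the start of every sufficiently late slot.

Consider such a slot $(n,j)$, measure time from its start, and put $z_j(t)=x(t;0,d_{n,j})$. By \eqref{eq:pause}, both $x$ and $z_j$ lie in $D_{R_0}$ after each pause of length $\theta_n$. Let $\eps>0$. By Proposition~\ref{prop:uniform}, padding to integer duration, and density, some $w_i$ maps $D_{R_0}$ into $D_\eps$. If $n\ge i$, the summand $k=N_n$ applies $w_i$, with factor $+1$, directly after such a pause. Therefore
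\begin{equation}\label{eq:track}
\|x(L_n)-p_j\|\le2\eps,\qquad\text{where }p_j=z_j(L_n).
\end{equation}
Any two trajectories thus come within $4\eps$ of each other, and they stay so by \eqref{eq:joint}. This proves (i).

\smallskip
\emph{Step 3: Proof of} (ii).
Since $z_j(\tau_{n,j})=0$, the function $z_j(\cdot+\tau_{n,j})$ is the trajectory from $0$ for the dither $d_{n,j}(\cdot+\tau_{n,j})$. By oddness, $-z_j$ is the trajectory from $0$ for $-d_{n,j}$. Comparing the two at time $L_n$ by \eqref{eq:joint} and \eqref{eq:ramp}, we get
\begin{equation}\label{eq:anti}
\|S(\tau_{n,j})p_j+p_j\|\le4^{-n}.
\end{equation}
Let $j<l\le n$. The nonexpansive map $-S(\tau_{n,j})$ moves $p_j$ by at most $4^{-n}$, and by oddness its $2^{l-j}$-th iterate is $S(\tau_{n,l})$. Hence $\|S(\tau_{n,l})p_j-p_j\|\le2^{-n}$. Together with \eqref{eq:anti} for $l$, this gives
\[
\|p_j+p_l\|\le\|S(\tau_{n,l})p_j-S(\tau_{n,l})p_l\|+2^{1-n}\le\|p_j-p_l\|+2^{1-n},
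\]
and thus
\begin{equation}\label{eq:separated}
\|p_j\|\le\|p_j-p_l\|+2^{-n}.
\end{equation}

By (H2), some $S(t_0)D_{R_0}$ is a union of finitely many, say $K$, sets of diameter at most $\eps/2$. The dither $d_{n,j}$ vanishes from time $L_n-2\theta_n$ on. For large $n$, all $p_j$ therefore lie in $S(\theta_n)D_{R_0}\subset S(t_0)D_{R_0}$. If also $2^{-n}\le\eps/2$, then by \eqref{eq:separated} each of the $K$ sets accounts for at most one index $j$ with $\|p_j\|>\eps$.

For all other $j$, \eqref{eq:track} gives $\|x(t)\|\le3\eps$ throughout the pause $[L_n,nL_n]$. In each late copy of round $n$, the times with $\|x(t)\|>3\eps$ thus make up a fraction of at most $(K+1)/n$. By construction, the duration of the current round divided by the elapsed time tends to zero. This proves (ii).
\end{proof}

Part (i) says that a copy of \eqref{eq:cl} driven by $d_*$ is an asymptotic observer for the loop. For these plants, the possibility of reconstructing the state is a consequence of controllability.

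\section{Examples}\label{sec:ex}
\noindent The following examples show where the theorems apply and why several of their restrictions are needed.

\subsection{Two finite-dimensional examples}\label{subsec:fd}
\noindent Consider an oscillator with Coulomb friction and a velocity sensor,
\[
\dot q=v,\qquad\dot v\in-q-\operatorname{Sgn}(v)+u,\qquad y=v,\qquad F=[-3,3],
\]
where $\operatorname{Sgn}=\partial|\cdot|$. Every $x^\star=(q^\star,0)$ with $|q^\star|\le1$ is an equilibrium with $u^\star=y^\star=0$, so the undithered loop makes none of them attractive. Each of them is locally asymptotically controllable: near $x^\star$, the control $u=q^\star+\operatorname{sign}(v)-v$ is admissible and produces the solutions of $\ddot q+\dot q+q=q^\star$. By Theorem~\ref{thm:main}, a suitable dither makes any chosen $x^\star$ globally attractive.

The plant is odd about $q^\star=0$, so Theorem~\ref{thm:universal}(ii) applies there. The law \eqref{eq:law} is the same for all $q^\star$, so no dither can serve two of them. Hence oddness cannot be dropped from that statement.

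The second example has a state that no input reveals. Let $\gamma:\R\to[0,\infty)$ be even and $1$-Lipschitz, and let it vanish exactly at $0$. On $D=\R\times[-1,1]$, consider
\begin{equation}\label{eq:hidden}
\dot x_1=-x_1+u,\qquad\dot x_2=-\gamma(x_1)^2x_2,\qquad y=x_1,\qquad F=[-1,1].
\end{equation}

\begin{prop}
The system \eqref{eq:hidden} is an odd plant that is locally asymptotically and approximately controllable. No causal output feedback that leaves the origin at rest makes it attractive. Moreover, no single causal output feedback achieves $x(t)\to0$ from $x(0)=(0,1)$ for all $\gamma$.
\end{prop}
\begin{proof}
Put $M_0(x)=(x_1,\gamma(x_1)^2x_2)$. For $x,z\in D$, with $\alpha=\gamma(x_1)$ and $\beta=\gamma(z_1)$,
\[
\langle M_0(x)-M_0(z),x-z\rangle=(x_1-z_1)^2+(\alpha x_2-\beta z_2)^2-(\alpha-\beta)^2x_2z_2\ge0 .
\]
The sum of $M_0$ and the normal cone of $D$ is therefore maximal monotone \cite{Roc}. It is odd and generates \eqref{eq:hidden}. Holding $u=\eps/k$ long enough, for $k=1,2,\dots$ in turn, proves both controllability claims.

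A controller that leaves the origin at rest answers $y\equiv0$ with $u\equiv0$, so it leaves every $(0,x_2)$ at rest. Finally, under a fixed controller, $x_1$ does not depend on $\gamma$. If $x_1(t)\to0$, choose $T_k\ge1$ with $|x_1(t)|\le2^{-k}$ for $t\ge T_k$, and let
\[
\gamma(s)=\sum_{k\ge1}2^{-k}T_k^{-1}\min\{(|s|-2^{-k})_+,1\}.
\]
Then $\|\gamma(x_1)\|_{L^2(0,\infty)}\le\sum_k2^{-k}T_k^{-1/2}\le1$, so $x_2(t)\ge\exp(-1)$ for all $t$.
\end{proof}

Thus one cannot take $\eps=0$ in Theorem~\ref{thm:main}, nor remove the exceptional times in Theorem~\ref{thm:universal}(ii).

\subsection{Semilinear heat equations}
\noindent The next result covers $\partial_tx=\Delta x-f(x)+Bu$ on a bounded Lipschitz domain, with Dirichlet or Neumann conditions and a nondecreasing Lipschitz function $f$. For these systems the three theorems apply exactly as in finite dimensions.

\begin{prop}
Let $M=A+f$, where $A$ is linear, self-adjoint and nonnegative with compact resolvent, and $f:X\to X$ is monotone and Lipschitz. Then {\rm(H2)} and {\rm(H3)} hold for every choice of $B$, $F$ and equilibrium.
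\end{prop}
\begin{proof}
After shifting the equilibrium to $0$, the generator of $S$ is a Lipschitz perturbation of $-A$. Variation of parameters and the bound $\|(I+A)^{1/2}\exp(-tA)\|\le ct^{-1/2}$ for $0<t\le1$ give
\begin{equation}\label{eq:smoothing}
\|(I+A)^{1/2}(S(1)a-S(1)b)\|\le c'\|a-b\| .
\end{equation}
So $S(1)$ maps bounded sets to relatively compact ones, which proves (H2).

The limit points of $S(t)$ in $\calN$ as $t\to\infty$ form a nonempty compact semigroup. Let $e=\lim S(t_n)$, with $t_n\to\infty$, be an idempotent in it, and let $C=e(X)$. This set is convex and contains $0$. It is invariant because $e$ commutes with $S(t)$. Hence $\operatorname{dist}(S(t)a,C)$ is nonincreasing, and it tends to $0$ along $(t_n)$. Since $e$ is the identity on $C$, the map $S(1)$ is isometric on $C$. It extends to a linear isometry on $\operatorname{span}C=\bigcup_{s>0}s(C-C)$, which is compact by \eqref{eq:smoothing}. So $\operatorname{span}C$ is finite-dimensional, and (H3) follows.
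\end{proof}

\subsection{Wave and transport equations}
\noindent Let $\Omega\subset\R^n$ be a bounded connected open set, and let $\Omega_c\subset\Omega$ be open and nonempty. We consider a membrane with dry friction,
\begin{equation}\label{eq:wave}
w_{tt}-\Delta w+\mu\operatorname{Sgn}(w_t)\ni\mathbf 1_{\Omega_c}u,\qquad w|_{\partial\Omega}=0,\qquad y=w_t|_{\Omega_c},
\end{equation}
where $\mu$ is measurable with $0\le\mu\le\frac12\mathbf 1_{\Omega_c}$. The state space is $X=H^1_0(\Omega)\times L^2(\Omega)$ with the energy norm. The operator $M$ is the sum of the skew-adjoint wave operator $A$ and the subdifferential of a continuous convex function, so it is maximal monotone \cite{Roc}. The constraint set $F=\{u\in L^2(\Omega_c):|u|\le1\text{ a.e.}\}$ has empty interior. All states $((-\Delta)^{-1}f,0)$ with $|f|\le\mu$ are rest points of the undithered loop.

\begin{prop}
The plant \eqref{eq:wave} satisfies {\rm(H1)} and is approximately controllable to the origin. Hence statement {\rm(ii)} of Theorem~\ref{thm:practical} holds, with no geometric condition on $\Omega_c$.
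\end{prop}
\begin{proof}
By nonexpansivity, it suffices to consider initial states in the dense domain of $A$. The undithered trajectory is then Lipschitz. The friction and control terms are bounded, so the trajectory is bounded in the graph norm of $A$ and hence relatively compact.

A trajectory in its $\omega$-limit set has constant norm. By \eqref{eq:passive} and the first inequality in \eqref{eq:supply}, it has $u=0$, that is, $w_t=0$ on $\Omega_c$. The function $f=w_{tt}-\Delta w$ satisfies $|f|\le\mu$. It vanishes outside $\Omega_c$ and equals $-\Delta w$ on $\Omega_c$, so it does not depend on time. Thus $w-(-\Delta)^{-1}f$ is a free wave whose velocity vanishes on $\Omega_c$ for all $t\ge0$. Each frequency component of this velocity is an eigenfunction of $\Delta$ that vanishes on $\Omega_c$, and so it is zero by analyticity. Hence $w=(-\Delta)^{-1}f$ with $|f|\le\mu$, which proves (H1).

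The same argument with $\mu=0$ and $F/2$ in place of $F$ gives a control $|u_0|\le\frac12$ that steers the frictionless membrane to $0$. The admissible control $u_0+\mu\operatorname{sign}(w_t)$ produces the same trajectory in \eqref{eq:wave}.
\end{proof}

Finally, (H1) cannot be omitted from Theorem~\ref{thm:practical}, even for linear plants. Let $X=U=F=L^2(\R)$ and $M=\partial_\xi$, and let $B$ be multiplication by $\exp(-|\xi|)$. Since $B$ has dense range, the plant is approximately controllable. For any dither, the difference of two solutions of \eqref{eq:cl} solves $z_t+z_\xi=-\exp(-2|\xi|)z$. As $\int_\R\exp(-2|\xi|)\,\mathrm d\xi=1$, integration along characteristics gives $\|z(t)\|\ge\exp(-1)\|z(0)\|$. So statement (ii) fails for every set $K$ with at least two points.

\end{document}
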